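# The Query Cost of Portfolios of Strategies in Two-player Zero-sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A portfolio replaces the opponent's strategy space by a few strategies, and it is most useful when the game is too large to read. We determine how much of an $m\times n$ zero-sum game with payoffs in $[0,1]$ must be read to construct one. For any fixed $\epsilon<1$, finding $k$ mixed strategies with pessimistic exploitability at most $\epsilon$ takes $\Omega(mn/k)$ payoff queries, for all $k$ up to a small constant fraction of $n$. This holds for randomized algorithms, even if a single action is a perfect portfolio. We match the bound up to polylogarithmic factors when $k$ is at least polylogarithmic and at most $\min(m,n)$. With gradient queries, polylogarithmically many queries and strategies suffice. In contrast, in $2n\times n$ games, finding a good pure or dominating portfolio of size at most $n/4$ takes $\Omega(n/\log n)$ gradient queries, even if one of size one exists.

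## 1 Introduction

Search in large imperfect-information games often assumes that the opponent chooses from a short list of strategies, called a portfolio (Brown, Sandholm, and Amos 2018; Kubíček, Burch, and Lisý 2024). Drabent, Kubíček, and Lisý (2025) measure a portfolio by the exploitability of the strategy computed against it. They prove NP-hardness at exploitability $1/(2n)$, and they give games where every portfolio of size $k$ loses a fraction $(n-k)/(nk)$ of the payoff range under pessimistic equilibrium selection. Their constructions with guarantees use $\epsilon$-dominance and take the entire utility matrix as input. They leave scalable construction open.

An approximate equilibrium can be found by reading a vanishing fraction of the matrix. Is the same true of a portfolio? Can the gradients of a learning algorithm be enough? Can $\epsilon$-dominance be made to scale?

We answer these questions for pessimistic exploitability at fixed accuracy:

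1. **We prove a lower bound on size times queries.** For $k$ up to a small fraction of $n$, an algorithm with $o(mn/k)$ payoff queries can lose almost the whole payoff range, on a game where one action loses nothing (Theorem 5).
2. **We show that pure and dominating portfolios do not scale.** Finding them costs nearly as much as reading the game, with either payoff or gradient queries (Theorem 6).
3. **We show that the first bound is tight** up to polylogarithmic factors, for $k$ between a polylogarithm and a small fraction of $\min(m,n)$. The same construction needs only polylogarithmically many gradient queries (Theorem 7).

For $2n\times n$ games and a small fixed accuracy, the costs are as follows. A tilde hides polylogarithmic factors.

| Task | Payoff queries | Gradient queries |
|---|---|---|
| Approximate equilibrium (known) | $\tilde O(n)$ | $O(\log n)$ |
| Mixed portfolio of size $k$, in the range above | $\tilde\Theta(n^2/k)$ | $\mathrm{polylog}\,n$ |
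| Pure or dominating portfolio of size $n/4$, when one action suffices | $\tilde\Theta(n^2)$ | $\tilde\Theta(n)$ |

## 2 Related Work

The closest work is Drabent, Kubíček, and Lisý (2025), whose definitions we use. Their hardness results concern algorithms that see the whole game. We know of no earlier query bounds for their problem.

Query bounds for *solving* games are well studied (Fearnley et al. 2015; Hadiji et al. 2023). Grigoriadis and Khachiyan (1995) use $\tilde O((m+n)/\epsilon^2)$ payoffs. The deterministic gradient complexity in high dimension is $\tilde\Theta(\epsilon^{-2/3})$ (Kornowski and Shamir 2024; Karmarkar, O'Carroll, and Sidford 2026). Near-optimal strategies of logarithmic support always exist (Lipton and Young 1994). These results produce one good strategy, whereas a portfolio must make *every* solution of a restricted game good.

Double Oracle (McMahan, Gordon, and Blum 2003) builds pure portfolios from best responses. Zhang et al. (2026) show that variants guided only by the restricted game can need linearly many iterations. Theorem 6 concerns a different objective and covers every adaptive algorithm.

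Our algorithm combines four existing ideas: iterative refinement of linear programs (Gleixner, Steffy, and Wolter 2016), isolation by random weights (Mulmuley, Vazirani, and Vazirani 1987), maximal-volume submatrices (Goreinov and Tyrtyshnikov 2001), and count-min hashing (Cormode and Muthukrishnan 2005). Its counting arguments follow the pattern of sample compression (Littlestone and Warmuth 1986). The proof of Theorem 6 uses a standard information argument from adaptive sensing (Arias-Castro, Candès, and Davenport 2013).

## 3 Preliminaries

A **game** is a matrix $U\in[0,1]^{m\times n}$ with $m,n\ge2$. Player 1 chooses a row vector $x\in\Delta_m$ to maximize $xUy$, and Player 2 chooses a column vector $y\in\Delta_n$ to minimize it. We write $e_c$ for the pure strategy $c\in[n]$. The **guarantee** of $x$ is $g(x)=\min_c(xU)_c$, and the **game value** is $v=\max_x g(x)$. Inequalities between vectors are coordinatewise.

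The **duality gap** of $(x,y)$ in a matrix $M$ is $\max_i(My)_i-\min_c(xM)_c$. We use the following known solver.

**Proposition 1** (Grigoriadis and Khachiyan 1995; Cesa-Bianchi and Lugosi 2006, Chapter 4). *For $M\in[-1,1]^{m\times n}$ and $\beta,p\in(0,1)$, a randomized algorithm reads $J=O(\beta^{-2}\log(mn/p))$ rows and $J$ columns, possibly with repetitions. With probability at least $1-p$, their empirical distributions have duality gap at most $\beta$.*

In this form, both players sample actions from exponential weights. The gap is the sum of their realized regrets divided by $J$.

## 4 Portfolios

**Definition 2.** A *portfolio* is a nonempty finite set $P\subset\Delta_n$. It is *pure* if it contains only pure strategies. Player 1's equilibrium strategies in the restricted game are the maximizers of $\min_{y\in P}xUy$. The *pessimistic exploitability* $ex_{PES}(P)$ is the largest value of $v-g(x)$ over these maximizers.

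An upper bound on $ex_{PES}$ holds for every equilibrium selection function.

**Definition 3.** A portfolio $P$ is *$\epsilon$-dominating* if for each $c\in[n]$ some $y\in\operatorname{conv}(P)$ satisfies $Uy\le Ue_c+\epsilon\mathbf 1$.

Both construction programs of Drabent, Kubíček, and Lisý return such portfolios, and those authors prove that $ex_{PES}(P)\le\epsilon$ follows.

### 4.1 Access to the Game

**Definition 4.** A *payoff query* $(i,c)$ returns $U_{ic}$. A *gradient query* $(x,y)\in\Delta_m\times\Delta_n$ returns $xU$ and $Uy$.

One gradient query gives a best response, a row or a column. Two give $U\xi$ for any real vector $\xi$, by splitting $\xi$ into its positive and negative parts.

Algorithms may be adaptive and randomized, and they compute with real numbers. Limits on queries and output size apply on every input. An algorithm that would exceed them stops and returns a default portfolio.

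## 5 The Hardness of Scalable Portfolio Construction

We first bound all algorithms that use payoff queries. We then give a stronger bound for pure and dominating portfolios.

### 5.1 Query Complexity

**Theorem 5.** *Let $0<\delta\le\frac12$ and $1\le k\le\delta n/12$. Suppose an algorithm makes at most*
$$\frac{\delta\,mn}{28\,k}$$
*payoff queries and returns a portfolio $P$ of size at most $k$. Then there is a game in which a pure portfolio of size one has pessimistic exploitability $0$, while $ex_{PES}(P)\ge1-\delta$ with probability at least $\frac12$. If the algorithm returns only strategies of full support, the same holds for every equilibrium selection function.*

**Proof.** Let $h=\lceil6k/\delta\rceil$, so that $h<n$ and $h+1\le7k/\delta$. Start from the constant matrix with entries $1-\delta$. Choose uniformly at random two distinct rows $i,i'$, a set $K$ of $h$ columns, and a column $c\in K$. Set
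$$U_{ic}=0,\qquad U_{ij}=1\ \ (j\in K\setminus\{c\}),\qquad U_{i'c}=1 .$$
Row $i'$ guarantees $1-\delta$ and the columns outside $K$ are constant, so $v=1-\delta$. The only best response to $e_c$ is $i'$. Hence $ex_{PES}(\{e_c\})=0$.

Fix the algorithm's random choices, and let $P_0$ be its output on the constant matrix. Each entry is changed with probability $(h+1)/(mn)$. With probability at least $\frac34$, none of the entries queried in that run is changed, and the output on $U$ is also $P_0$.

Call $j\in K$ *heavy* for $y$ if $y_j>0$ and $(1+\delta)y_j\ge\delta\,y(K)$, where $y(K)=\sum_{j\in K}y_j$. A strategy has at most $(1+\delta)/\delta\le3/(2\delta)$ heavy columns. Given $K$, the column $c$ is therefore heavy for some $y\in P_0$ with probability at most $3k/(2\delta h)\le\frac14$.

So with probability at least $\frac12$, the output is $P_0$ and $c$ is heavy for none of its strategies. Against $y\in P_0$, the payoffs of row $i$, row $i'$ and any other row exceed $1-\delta$ by, respectively,
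$$\delta\,y(K)-y_c\ \ge\ \delta y_c\ \ge\ 0 .$$
Thus row $i$ is a best response to every $y\in P_0$ and solves the restricted game. Its guarantee is $0$. If all $y\in P_0$ have full support, the first inequality is strict and row $i$ is the only solution. Averaging over the algorithm's random choices gives one fixed game with the stated property. ∎

These games are trivial to solve. Their value is known in advance, and every row but one is optimal.

### 5.2 Problems with Pure and Dominating Portfolios

The bound of Theorem 5 weakens as $k$ grows, and it does not apply to gradient queries. For pure and dominating portfolios, neither a larger size nor gradient access helps much.

**Theorem 6.** *Let $n\ge8$ and $0<\epsilon\le\frac1{10}$. Consider either of the following tasks on $2n\times n$ games.*

*(a) Given that $ex_{PES}(\{e_c\})\le\epsilon$ for some $c$, find a pure portfolio of size at most $n/4$ with $ex_{PES}\le\frac13$.*

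*(b) Given that some $\{e_c\}$ is $\epsilon$-dominating, find a pure or mixed $\frac16$-dominating portfolio of size at most $n/4$.*

*An algorithm that succeeds with probability at least $\frac23$ using $q_p$ payoff queries and $q_g$ gradient queries satisfies*
$$q_p+2n\,q_g\ \ge\ \frac{\epsilon^2n^2}{24\ln n}.$$

The proof is in Appendix A. Since $n$ gradient queries reveal the whole game, the bound is tight up to a logarithmic factor for fixed $\epsilon$.

## 6 Towards Query-Optimal Portfolios

The games of Theorem 5 are nearly constant, so one might expect general games to be much harder. They are not, provided that we use mixed strategies and do not require dominance.

**Theorem 7.** *For $\epsilon\in(0,1)$ there is $\Lambda=O(\epsilon^{-14}\log^{21}(mn/\epsilon))$ such that, in every game, a portfolio with $ex_{PES}\le\epsilon$ can be found with probability at least $0.9$:*

*(a) of size at most $k$, using $O(\Lambda\,(mn/k+m+n))$ payoff queries, for any $k\ge\Lambda$;*

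*(b) of size at most $\Lambda$, using $O(\Lambda)$ gradient queries.*

Together with Theorem 5 for $\delta=(1-\epsilon)/2$, this gives the trade-off.

**Corollary 8.** *Fix $\epsilon\in(0,1)$. For $\Lambda\le k\le(1-\epsilon)\min(m,n)/24$, finding a portfolio of size at most $k$ with $ex_{PES}\le\epsilon$, with probability at least $\frac23$, takes $\tilde\Theta(mn/k)$ payoff queries in the worst case.*

The construction has three steps:

1. Find an opponent strategy to which some nearly optimal strategy is an extremely accurate best response.
2. Show that the almost-best responses to it form a low-rank matrix plus a sparse one.
3. Perturb the opponent strategy to control both parts.

We prove the bound $48\epsilon$ and rescale $\epsilon$ at the end. Fix a sampling rate $\rho\in(0,1]$, and let
$$N=\max\{m,n,\lceil1/\epsilon\rceil,N_0\},\qquad R=\lceil16\log_2N\rceil,\qquad\alpha=\epsilon/R .$$
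Take $J$ from Proposition 1 with $\beta=\alpha^2$ and $p=N^{-2}$, and let
$$D=RJ+18,\qquad s=\lceil4D\ln N/\rho\rceil,\qquad L=\lceil2DR/\epsilon\rceil .$$
The absolute integer constant $N_0\ge100$ is large enough that $\alpha\ge2N^{-2}$ and $J\le N^5$.

### 6.1 Refining an Opponent Strategy

Put each column in a set $T$ independently with probability $\rho$. For $c\in T$, draw $\omega_c$ independently and uniformly from $[N^{-3},2N^{-3}]$. Set $\omega_c=0$ otherwise.

For a vector $w\ge0$, define the regret of row $i$ by $\gamma_w(i)=\max_{i'}(Uw)_{i'}-(Uw)_i$. Start from $w_0=\omega$. For $r=1,\dots,R$, define
$$(M_r)_{ic}=U_{ic}-\alpha^{1-r}\gamma_{w_{r-1}}(i).$$
Discard the rows in which the subtracted term exceeds $1$. Apply Proposition 1 to the remaining matrix to obtain $(x_r,y_r)$, and set $w_r=w_{r-1}+\alpha^{r-1}y_r$.

Let $w=w_R$ and $\bar x=x_R$. Let $t$ be $\max_i(Uw)_i/\|w\|_1$ rounded up to a multiple of $N^{-16}$. Define
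$$A_{ic}=U_{ic}-t,\qquad\bar z=\bar xA,\qquad I=\{i:(Aw)_i\ge-N^{-10}\}.$$

**Proposition 9.** *With probability at least $1-1/N$, all of the following hold:*

*(a) $v\le t\le1$ and $1\le\|w\|_1\le\frac32$;*

*(b) $Aw\le0$ and $\bar zw\ge-3N^{-16}$;*

*(c) $\bar z_c\ge-3\epsilon$ for all $c$;*

*(d) $\operatorname{supp}\bar x\subseteq I$.*

The proof is in Appendix B. The regret bound shrinks geometrically, while the guarantee falls by only $2\alpha$ per round.

### 6.2 The Structure of the Almost-Best Responses

Let $B\subseteq[m]$ and $C\subseteq[n]$ index an invertible square submatrix $A[B,C]$. The empty submatrix is allowed and has determinant $1$. For each column $c$, let $\lambda_c\in\mathbb R^n$ equal $A[B,C]^{-1}A[B,c]$ on $C$ and zero elsewhere. Define the residuals and the badly predicted columns of row $i$ by
$$E_{ic}=\big(A(e_c-\lambda_c)\big)_i,\qquad F_i=\{c:\ \|\lambda_c\|_\infty>2\ \text{ or }\ |E_{ic}|>N^{-2}\}.$$

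Start from $B=C=\emptyset$. Until $F_i\cap T=\emptyset$ for all $i\in I$, apply any available move:

- **Swap.** If $c\in T$ and $|\lambda_c(p)|>2$, replace $p\in C$ by $c$.
- **Grow.** If $i\in I$, $c\in T$ and $|E_{ic}|\ge N^{-3}$, add $i$ to $B$ and $c$ to $C$.

Abort if $|B|$ reaches $D$.

**Proposition 10.** *The procedure makes at most $5D\log_2N$ moves. With probability at least $1-2/N$, it does not abort and ends with $|F_i|\le s$ for all $i\in I$.*

The proof is in Appendix C. The vector $w-\omega$ has too few possible values to cancel the randomness of $\omega$ in $D$ independent directions.

### 6.3 Constructing the Portfolio

Let $X=\bigcup_{i\in\operatorname{supp}\bar x}F_i$. Draw $L$ independent uniformly random maps $h_1,\dots,h_L:[n]\to[Ls]$. Let $u\in\mathbb R^n$ be the restriction of $\bar z$ to $C$, extended by zeros and scaled to Euclidean norm $1$. If this restriction vanishes, let $u=0$.

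Let $\Phi$ consist of the zero vector and the following vectors:

1. $e_c$, for $c\in X$;
2. $\sum_{c\notin X:\,h_l(c)=b}(e_c-\lambda_c)$, for $l\in[L]$ and $b\in[Ls]$;
3. $\pm N^2(e_p-u_pu)$, for $p\in C$;
4. $a_-u$ and $a_+u$, where $a_-$ and $a_+$ are the least and greatest values of $\langle u,\lambda_c\rangle$ over $c\notin X$ (omitted if $X=[n]$).

With $\theta=N^{-14}$, the portfolio is
$$P=\left\{\frac{w+\theta\varphi}{\|w+\theta\varphi\|_1}:\ \varphi\in\Phi\right\}.$$

**Proposition 11.** *Assume the conclusions of Propositions 9 and 10. Then $P\subset\Delta_n$. With probability at least $1-1/N$ over the maps $h_l$, every $x$ that maximizes $\min_{y\in P}xUy$ to within $N^{-15}$ satisfies $g(x)\ge v-48\epsilon$.*

Appendix D proves this proposition and completes the proof of Theorem 7.

## 7 Conclusions

In the range of Corollary 8, portfolio size times the number of payoffs read must be of order $mn$, and this suffices up to polylogarithmic factors. Small portfolios are therefore much more expensive to find than approximate equilibria. Gradient access removes this cost for mixed portfolios, but not for pure or dominating ones.

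The algorithm shows that the lower bound is asymptotically tight. Its exponents are too large for practical use. We count only the queries needed to construct the portfolio, and the restricted game must then be formed and solved to inverse-polynomial accuracy. The optimal dependence on $\epsilon$ remains open. So does the payoff complexity under other equilibrium selection functions when portfolio strategies need not have full support.

## References

- Arias-Castro, E.; Candès, E.; Davenport, M. 2013. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*.
- Brown, N.; Sandholm, T.; Amos, B. 2018. Depth-limited solving for imperfect-information games. *NeurIPS*.
- Cesa-Bianchi, N.; Lugosi, G. 2006. *Prediction, Learning, and Games*.
- Cormode, G.; Muthukrishnan, S. 2005. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*.
- Drabent, K.; Kubíček, O.; Lisý, V. 2025. Understanding optimal portfolios of strategies for solving two-player zero-sum games. arXiv:2511.18658.
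- Fearnley, J.; Gairing, M.; Goldberg, P.; Savani, R. 2015. Learning equilibria of games via payoff queries. *JMLR*.
- Gleixner, A.; Steffy, D.; Wolter, K. 2016. Iterative refinement for linear programming. *INFORMS J. Comput.*
- Goreinov, S.; Tyrtyshnikov, E. 2001. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280.
- Grigoriadis, M.; Khachiyan, L. 1995. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*
- Hadiji, H.; Sachs, S.; van Erven, T.; Koolen, W. 2023. Towards characterizing the first-order query complexity of learning (approximate) Nash equilibria in zero-sum matrix games. arXiv:2304.12768.
- Karmarkar, I.; O'Carroll, L.; Sidford, A. 2026. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
- Kornowski, G.; Shamir, O. 2024. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, revised version.
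- Kubíček, O.; Burch, N.; Lisý, V. 2024. Look-ahead search on top of policy networks in imperfect information games. *IJCAI*.
- Lipton, R.; Young, N. 1994. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*.
- Littlestone, N.; Warmuth, M. 1986. Relating data compression and learnability. Manuscript.
- McMahan, H. B.; Gordon, G.; Blum, A. 2003. Planning in the presence of cost functions controlled by an adversary. *ICML*.
- Mulmuley, K.; Vazirani, U.; Vazirani, V. 1987. Matching is as easy as matrix inversion. *Combinatorica*.
- Zhang, J.; Yang, F.; Wang, J.; Wang, C.; Zhang, X. 2026. Global policy-space response oracles for two-player zero-sum games. arXiv:2605.28273.

## A Proof of Theorem 6

Let $\sigma=\epsilon/\sqrt{24\ln n}$. Let $Z$ be an $n\times n$ matrix of independent $\mathcal N(0,\sigma^2)$ entries, and let $(i,c)$ be uniform in $[n]^2$. In both tasks the upper $n$ rows of $U$ are fixed. The lower block is a constant matrix plus $Z+\mu\,e_ie_c^\top$, where $|\mu|=\frac12$.

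With probability at least $1-2n^2\cdot n^{-3}\ge\frac34$, all entries of $Z$ lie in $[-\epsilon/2,\epsilon/2]$. We show that on this event the game satisfies the promise, and that a correct output determines a set $S\ni c$ of at most $n/4$ columns.

**Task (a).** The upper block has $0$ on the diagonal and $\frac12$ elsewhere. The lower constant is $(1-\epsilon)/2$, and $\mu=\frac12$. The distinguished entry lies in $[1-\epsilon,1]$, and all other lower entries lie in $[\frac12-\epsilon,\frac12]$. Hence $\frac12-\epsilon\le v\le\frac12$. The only best response to $e_c$ is lower row $i$, so $ex_{PES}(\{e_c\})\le\epsilon$.

If a pure portfolio omits $c$, then upper row $c$ is a best response to all its members. This row has guarantee $0$, so the exploitability is at least $\frac12-\epsilon>\frac13$. Let $S$ be the set of returned actions.

**Task (b).** The upper entries and the lower constant are $\frac34$, and $\mu=-\frac12$. Then $\{e_c\}$ is $\epsilon$-dominating. Suppose that $Uy\le Ue_c+\frac16\mathbf 1$. Lower row $i$ gives $(1-y_c)(\frac12-\epsilon)\le\frac16$, so $y_c>\frac12$. If $y\in\operatorname{conv}(P)$, some member of $P$ also gives $c$ weight above $\frac12$. Let $S$ be the set of columns with weight above $\frac12$ in some returned strategy.

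**The information bound.** In either task $\Pr[c\in S]\ge\frac34\cdot\frac23=\frac12$. Fix the algorithm's random choices so that this still holds. Let $\mathbb P_{ic}$ be the law of its transcript given $(i,c)$, and let $\mathbb P_0$ be the law when $\mu=0$. These laws use unconditioned Gaussian noise. On invalid answers, we extend the algorithm arbitrarily within its limits.

Let $V_j\subseteq\mathbb R^{n\times n}$ be spanned by the linear functionals of the lower block measured by the first $j$ queries. The final space $V$ has dimension at most $q=q_p+2nq_g$.

Given the history, answer $j$ is equivalent to the projection of the block onto $V_j\cap V_{j-1}^\perp$. Under both laws this projection is conditionally Gaussian with covariance $\sigma^2$ times the identity. The means differ by the projection of $\mu e_ie_c^\top$. Writing $\Pi_V$ for the orthogonal projection onto $V$, the chain rule gives
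$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{ic})=\frac1{8\sigma^2}\,\mathbb E_0\|\Pi_V(e_ie_c^\top)\|_F^2 .$$
The matrices $e_ie_c^\top$ form an orthonormal basis, so the average divergence is at most $q/(8\sigma^2n^2)$. Under $\mathbb P_0$, the set $S$ is independent of $c$. Pinsker's and Jensen's inequalities yield
$$\frac12\le\Pr[c\in S]\le\frac14+\frac{\sqrt q}{4\sigma n}.$$
Thus $q\ge\sigma^2n^2$. ∎

## B Proof of Proposition 9

All solver calls succeed with probability at least $1-RN^{-2}\ge1-1/N$. Assume that they do. A discarded row of $M_r$ is negative, while a row of zero regret is nonnegative. So $(x_r,y_r)$ has duality gap at most $\alpha^2$ in the full matrix $M_r$ as well.

Extend $\gamma_w$ linearly to mixed strategies. Let $x_0$ be an optimal strategy in $U$, used only in the analysis. We claim that
$$\gamma_{w_r}(x_r)\le\alpha^{r+1}\qquad(0\le r\le R).\tag{1}$$
For $r=0$, every regret is at most $\|\omega\|_1\le2N^{-2}\le\alpha$. For $r\ge1$, the vectors $M_ry_r$ and $\alpha^{1-r}Uw_r$ differ by a multiple of $\mathbf 1$. Therefore
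$$\gamma_{w_r}(x_r)=\alpha^{r-1}\Big(\max_i(M_ry_r)_i-x_rM_ry_r\Big)\le\alpha^{r+1}.$$

By (1), the strategy $x_{r-1}$ guarantees at least $g(x_{r-1})-\alpha$ in $M_r$. Since $U\ge M_r$ entrywise, $g(x_r)\ge g(x_{r-1})-\alpha-\alpha^2$. Summing over the rounds gives $g(\bar x)\ge v-2\epsilon$.

The entries of $U-M_1$ lie in $[0,\alpha]$, so $\max_i(Uy_1)_i\le v+2\alpha$. Also, $w-y_1$ is nonnegative and has total mass at most $\alpha+\alpha/(1-\alpha)\le3\alpha$. Hence $1\le\|w\|_1\le1+3\alpha\le\frac32$ and
$$v\le t\le v+5\alpha+N^{-16}\le v+\epsilon .$$
We have $t\le1$ because $1$ is a multiple of $N^{-16}$. This proves (a). It also proves (c), since $\bar z_c\ge g(\bar x)-t$.

The choice of $t$ gives $-\gamma_w(i)-2N^{-16}\le(Aw)_i\le0$ for every $i$. By (1), $\gamma_w(\bar x)\le2^{-R}\le N^{-16}$, which proves (b).

Finally, each row in $\operatorname{supp}\bar x$ has weight at least $1/J$. By (b), it satisfies $(Aw)_i\ge-3JN^{-16}\ge-N^{-10}$. This proves (d). ∎

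## C Proof of Proposition 10

**The number of moves.** A move is available whenever the stopping condition fails. Consider the potential $N^{4|B|}\,|\det A[B,C]|$, which starts at $1$. By Cramer's rule, a swap multiplies it by $|\lambda_c(p)|>2$. By the Schur complement formula, a grow move multiplies it by $N^4|E_{ic}|\ge2$. Such a move adds new indices, because $E$ vanishes on the rows of $B$ and the columns of $C$.

The entries of $A$ lie in $[-1,1]$, so the potential is at most $N^{4|B|}|B|!\le N^{5D}$. This bounds the number of moves. Moreover, $|\det A[B,C]|\ge N^{-4|B|}$ throughout.

**The procedure does not abort.** The number $t$ lies in a fixed set of at most $N^{17}$ values. The vector $w'=w-\omega=\sum_r\alpha^{r-1}y_r$ is determined by $RJ$ column indices, so it lies in a fixed set of at most $N^{RJ}$ vectors.

Condition on $T$. Fix any such $t$ and $w'$, and any sets $B\subseteq[m]$ and $C\subseteq T$ of size $D$ with $|\det A[B,C]|\ge N^{-4D}$. Condition also on the coordinates of $\omega$ outside $C$. The event
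$$\big(A(\omega+w')\big)_i\in[-N^{-10},0]\quad\text{for all }i\in B\tag{2}$$
confines $\omega_C$ to a set of volume at most $N^{-10D}N^{4D}=N^{-6D}$. The density of $\omega_C$ is at most $N^{3D}$, so (2) has probability at most $N^{-3D}$.

There are at most $N^{17+RJ+2D}=N^{3D-1}$ choices of $(t,w',B,C)$. An abort implies (2) for one of them, since $B\subseteq I$ and $Aw\le0$. It therefore has probability at most $1/N$.

**The sets $F_i$ are small.** For the given game, $F_i$ is determined by $(t,B,C,i)$. With $|B|=|C|<D$, there are at most $N^{17+2D+1}\le N^{3D}$ such tuples. A fixed set of more than $s$ columns misses $T$ with probability at most $e^{-\rho s}\le N^{-4D}$. So with probability at least $1-1/N$, every one of these sets that misses $T$ has size at most $s$. At termination, $F_i$ misses $T$ for every $i\in I$. ∎

## D Proof of Proposition 11 and Theorem 7

**Proof of Proposition 11.** For $c\notin X$, the definition of $X$ gives
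$$\|\lambda_c\|_\infty\le2,\qquad|\bar z(e_c-\lambda_c)|\le N^{-2},\qquad|E_{ic}|\le1+2|C|\le2D\ \text{ for all }i.\tag{3}$$

*The portfolio is well defined.* By (3) and $|C|\le N$, every $\varphi\in\Phi$ has $\|\varphi\|_1\le N^3$. Its negative coordinates lie in $C\subseteq T$, where $w\ge\omega\ge N^{-3}$. Thus $w+\theta\varphi\ge0$ and $\|w+\theta\varphi\|_1\in[\frac12,2]$.

*The strategy $\bar x$ does well against it.* We claim that $\bar z\varphi\ge-4\epsilon$ for all $\varphi\in\Phi$.

- For type 1, this is Proposition 9(c).
- For type 2, (3) gives $|\bar z\varphi|\le nN^{-2}\le\epsilon$.
- For type 3, $\bar z\varphi=0$.
- For type 4, $\bar z\varphi=\bar z\lambda_c$ for some $c\notin X$, and this is at least $\bar z_c-N^{-2}\ge-4\epsilon$.

Proposition 9(b) gives $\bar zw\ge-\theta\epsilon$, so $\bar z(w+\theta\varphi)\ge-5\theta\epsilon$. Hence $\bar xUy\ge t-10\theta\epsilon$ for all $y\in P$.

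*Consequences for a solution of the restricted game.* Let $x$ be optimal to within $N^{-15}\le\theta\epsilon$, and put $z=xA$. Then $xUy\ge t-11\theta\epsilon$ for all $y\in P$, so $z(w+\theta\varphi)\ge-22\theta\epsilon$ for all $\varphi\in\Phi$. Since $zw\le0$,
$$z\varphi\ge-22\epsilon\qquad(\varphi\in\Phi).\tag{4}$$
The choice $\varphi=0$ gives $zw\ge-22\theta\epsilon$. Together with $Aw\le0$ and the definition of $I$, this yields
$$\sum_{i\notin I}x_i\le22\epsilon N^{-4}.\tag{5}$$
For $c\in X$, (4) gives $z_c\ge-22\epsilon$. For $c\notin X$, we bound the two terms of $z_c=z\lambda_c+z(e_c-\lambda_c)$ separately.

*The low-rank part.* We have
$$\lambda_c=\langle u,\lambda_c\rangle u+\sum_{p\in C}\lambda_c(p)\,(e_p-u_pu).$$
The first term is a convex combination of the type 4 vectors. For the others, (4) applied to both signs of type 3 gives $|z(e_p-u_pu)|\le22\epsilon N^{-2}$. Therefore
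$$z\lambda_c\ge-22\epsilon-2N\cdot22\epsilon N^{-2}\ge-23\epsilon.\tag{6}$$

*The sparse part.* Fix $i\in I$ and $c\in[n]$. Count the pairs $(l,c')$ with $c'\in F_i\setminus\{c\}$ and $h_l(c')=h_l(c)$. This count is a sum of at most $Ls$ independent indicators, each of mean $1/(Ls)$. It reaches $R$ with probability at most $1/R!\le N^{-3}$. So with probability at least $1-1/N$, it is below $R$ for all $i\in I$ and all $c$. Assume this event, which does not depend on $x$.

For $c\notin X$, average the $L$ type 2 vectors indexed by $(l,h_l(c))$. The result is $e_c-\lambda_c+\psi$, where
$$\psi=\frac1L\sum_{l=1}^L\ \sum_{\substack{c'\notin X\cup\{c\}\\h_l(c')=h_l(c)}}(e_{c'}-\lambda_{c'}).$$
For $i\in I$, separate the columns in $F_i$ from the others and use (3):
$$|(A\psi)_i|\le\frac{2DR}{L}+nN^{-2}\le2\epsilon .$$
For $i\notin I$, we have $|(A\psi)_i|\le\|\psi\|_1\le N^3$. By (5), $|z\psi|\le2\epsilon+22\epsilon/N\le3\epsilon$. Now (4) gives $z(e_c-\lambda_c)\ge-25\epsilon$.

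With (6), we obtain $z_c\ge-48\epsilon$ for every column. Thus $g(x)\ge t-48\epsilon\ge v-48\epsilon$. ∎

**Proof of Theorem 7.** Run the construction with $\epsilon/48$ in place of $\epsilon$. By Propositions 9–11, it fails with probability at most $4/N$. Writing $\ell=\log N$, we have
$$J=O(\epsilon^{-4}\ell^5),\quad D=O(\epsilon^{-4}\ell^6),\quad\rho s=O(\epsilon^{-4}\ell^7),\quad L=O(\epsilon^{-5}\ell^7).$$
Since $|X|\le Js$, the size of $P$ is at most $Js+L^2s+2D+3\le\Lambda/\rho$, for a suitable $\Lambda=O(\epsilon^{-14}\ell^{21})$.

*(a)* Take $\rho=\Lambda/k$. Abort if $|T|>20\rho n$, which has probability at most $0.05$. Read in full the columns in $T$, the at most $RJ$ rows and $RJ$ columns chosen by the solver, and the at most $D$ rows added to $B$.

The columns determine every $Uw_r$, and hence $t$ and $I$. The rows of $B$ determine every $\lambda_c$. With the columns in $T$, they also determine $E$ on $I\times T$. The rows of $\operatorname{supp}\bar x$ then determine $\bar z$ and $X$. The total is $O(\rho mn+D(m+n))$ payoff queries, and the failure probability is at most $0.05+4/N\le0.1$.

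*(b)* Take $\rho=1$, so $T=[n]$. One gradient query gives $U\omega$, and each row or column costs one more. Swaps are found from the rows of $B$. It remains to find grow moves without reading all of $E$.

For a uniformly random $\xi\in\{-1,1\}^n$, two queries give
$$E\xi=A\Big(\xi-\sum_c\xi_c\lambda_c\Big).$$
If $|E_{ic}|>N^{-2}$, then $|(E\xi)_i|>N^{-2}$ with probability at least $\frac12$, as one sees by flipping $\xi_c$. Conversely, a row $i\in I$ with $|(E\xi)_i|>N^{-2}$ has a residual of magnitude at least $N^{-3}$. Reading that row finds a grow move.

Whenever no swap is available, try $O(\log N)$ independent vectors $\xi$, and stop if none exposes such a row. There are only $N^{O(1)}$ moves, so a large enough constant makes the probability of stopping wrongly at most $1/N$. The total is $O(D\log^2N)=O(\Lambda)$ gradient queries, and the failure probability is at most $5/N\le0.1$. ∎
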